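\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\prop}[1]{\medskip\noindent{\bf Proposition #1}.}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Label-Confidence Boosting with Many Irrelevant Features: A Linear Limit and a Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CB-AdaBoost protects boosting against label noise by giving each label a confidence computed from its $K$ nearest neighbors. Boosted trees tolerate irrelevant features, however, and nearest neighbors do not. This article determines what the combination learns from $n$ instances of two equally likely classes when $p\gg\ln n$ Gaussian noise features are present. Each confidence is then asymptotically independent of the label that it is meant to judge. The early-stopped ensemble nevertheless has an explicit limit, with two regimes. (1) Below a critical dimension $p_n^*=c_K\sqrt n(\ln n)^{5/4}$, it converges to a linear classifier, for base trees of any fixed size. For two normal classes with identity covariance, this is the Bayes rule at every label noise level below one half. (2) At the critical dimension, the labels of frequently chosen neighbors add a Gaussian random intercept. Beyond it, almost all new instances are assigned to one random class. The constant $c_K$ and the limiting classifier throughout the transition are found exactly. Centering the confidences removes the transition and gives the nearest centroid rule for $p\le n^{1-\kappa}$, for any fixed $\kappa>0$.
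\end{abstract}

\section{Introduction}

AdaBoost \cite{FS} is sensitive to mislabeled instances, because it keeps increasing the weights of the instances that it fails to fit. Xiao, Luo, Zhong and Dang \cite{X} proposed CB-AdaBoost as a remedy. It first estimates the probability that each label is correct by the $K$ nearest neighbor (KNN) method, and then boosts the resulting conditional exponential risk.

The two stages react very differently to irrelevant features. A small tree looks at a few coordinates, so extra features increase its complexity only logarithmically. A Euclidean distance adds up all coordinates, and it is soon dominated by the irrelevant ones. The issue is not remote: one data set in \cite{X} has 181 instances and 147 variables. The question of this paper is what CB-AdaBoost learns once the neighbors are chosen almost entirely by noise.

\subsection{Related Work}

Earlier results fall into three groups. The first concerns consistency. Bartlett and Traskin \cite{BT} proved that early-stopped AdaBoost is consistent, and B\"uhlmann \cite{Bu} showed that least squares boosting tolerates very many irrelevant variables. The consistency result for CB-AdaBoost in \cite{X} is for a fixed dimension and rests on the consistency of the KNN estimates. Cheng and Duchi \cite{CD} analyze risk minimization after a nearest neighbor vote, again in a regime where the vote is informative.

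The second group concerns nearest neighbors in high dimension. Newman, Rinott and Tversky \cite{NRT,NR} let the dimension and then the sample size tend to infinity. They found that most points of a Gaussian sample are nobody's nearest neighbor, while a few are the neighbor of many. Radovanovi\'c et al.\ \cite{RNI} studied the effect of such points, called hubs, on learning, and Toma\v{s}ev and Buza \cite{TB} examined their interaction with label noise. Recently, Chen \cite{Ch} analyzed the Gaussian nearest neighbor graph in dimension proportional to $\ln n$, with two-sample tests in view. These works do not give the limit of a second learner trained on the votes.

The third group concerns learners that outperform the source of their labels. The closest result is by Wu and Sahai \cite{WS}. In a spiked Gaussian model, they showed that pseudolabels which are asymptotically no better than guessing can train a successful linear interpolator, and they separated success from failure in terms of growth exponents. Their learner receives richer features and additional instances. In CB-AdaBoost both stages use the same sample and the same features. For this setting we obtain the threshold with its logarithmic factor and constant, as well as the behavior at the threshold.

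\subsection{An overview of the results}

A single confidence is almost pure noise, but boosting uses the confidences only through averages. Two small effects survive averaging. The relevant features tilt the choice of neighbors by an amount of order $\sqrt{\ln n/p}$, and this tilt is linear in the features. The labels of the hubs enter many confidences at once, and shift their average by an amount of order $n^{-1/4}(\ln n)^{-1/8}$. The larger effect decides the classifier.

The paper makes the following contributions.
\begin{itemize}
\item The two effects are computed with exact constants (Propositions 2 and 3).
\item Nothing else is visible to any tree of bounded size, including trees that split on the noise features (Proposition 4).
\item The limit of CB-AdaBoost and its critical dimension are determined (Proposition 5).
\item A centering step raises the admissible dimension from about $\sqrt n$ to nearly $n$ (Proposition 6).
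\end{itemize}

\subsection{Outline of the paper}

Section II recalls the algorithm. Section III analyzes the confidences, and Section IV states the main results. Section V applies them to the two synthetic models of \cite{X}, and Section VI discusses limitations. The longer proofs are in the Appendix.

\section{Review of CB-AdaBoost Algorithm}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be the training set, with $y_i\in\{-1,1\}$. Let $\mathcal N_i$ index the $K$ instances, other than $i$ itself, that are closest to $x_i$. The confidence of $y_i$ is $\gamma_i=K^{-1}\sum_{j\in\mathcal N_i}I(y_j=y_i)$. We work with the signed confidence
\[
m_i=(2\gamma_i-1)y_i=\frac1K\sum_{j\in\mathcal N_i}y_j .
\]
The empirical conditional risk of \cite{X} is then
\[
\hat R(f)=\frac1n\sum_{i=1}^n\big[\gamma_ie^{-y_if(x_i)}+(1-\gamma_i)e^{y_if(x_i)}\big]
=\frac1n\sum_{i=1}^n\big[\cosh f(x_i)-m_i\sinh f(x_i)\big].
\]
The base class $\HH$ consists of all $\pm1$-valued decision trees with at most $d$ axis-parallel splits, where $d\ge1$ is fixed. It contains the constants and the stumps and is closed under negation. As in the consistency analysis of \cite{X}, the weak learner returns a best tree for the weighted sample, and no preliminary filter is applied. Ties may be broken in any way.

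\medskip
\noindent{\bf Algorithm 1}. CB-AdaBoost
\begin{tabbing}
\texttt{Input}: $x_1,\dots,x_n$, signed confidences $m_1,\dots,m_n$, and the number of rounds $t_n$.\\
\texttt{Initialize}: $f_0=0$.\\
\texttt{For} \= $t=1$ \texttt{To} $t_n$\\
\> \texttt{1} Find $h_t\in\HH$ attaining $e_t=\max_{h\in\HH}\frac1n\sum_i[m_i\cosh f_{t-1}(x_i)-\sinh f_{t-1}(x_i)]h(x_i)$;\\
\> \texttt{2} Let $\beta_t=\artanh\big(e_t/\hat R(f_{t-1})\big)$;\\
\> \texttt{3} Let $f_t=f_{t-1}+\beta_th_t$;\\
\texttt{End For}\\
\texttt{Output}: $\sign f_{t_n}$.
\end{tabbing}

In the notation of \cite{X}, the bracket in Step 1 is $(w_{1i}-w_{2i})y_i$. Its sign is the revised label and its absolute value is the weight. Since $\hat R(f_{t-1}+\beta h_t)=\hat R(f_{t-1})\cosh\beta-e_t\sinh\beta$, Step 2 is the exact line search, and
\begin{equation}\label{descent}
\hat R(f_t)=\hat R(f_{t-1})/\cosh\beta_t,\qquad \hat R(f_0)=1 .
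\end{equation}

\section{Label Confidence in High Dimension}

\subsection{The model}

The instances $(x_i,y_i)$, with $x_i=(U_i,W_i)$, are independent copies of $(X,Y)$, with $X=(U,W)$. The relevant features $U\in\R^s$ and the observed label $Y$ have a fixed joint law, which may include label noise. The noise features $W\sim N(0,I_p)$ are independent of $(U,Y)$. The number $K$ is fixed. Throughout we assume that, for some fixed $A$,
\begin{equation}\label{model}
\E Y=0,\qquad \E|U|^4<\infty,\qquad p/\ln n\to\infty,\qquad p\le n^A .
\end{equation}
Put $L=\ln n$ and
\begin{equation}\label{scales}
\lambda^2=\frac{L}{3p},\qquad
\sigma^2=\frac43\left(\frac{\Gamma(K+3/4)}{K!}\right)^2\frac{1}{\sqrt n\,(\pi L)^{1/4}} .
\end{equation}
With the class centroids $c_\pm=\E[U\mid Y=\pm1]$, define the affine function
\begin{equation}\label{g}
g(u)=-\E\big[Y|u-U|^2\big]=\langle u,c_+-c_-\rangle-\E\big[Y|U|^2\big].
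\end{equation}
Its sign selects the class with the smaller mean squared distance from $u$.

We write $\mu$ and $\nu$ for the laws of $X$ and $W$, and $\|\cdot\|$ for the norm of $L_2(\mu)$. Constants $C$ depend only on the fixed quantities, and inequalities are asserted for large $n$. A probability is \emph{negligible} if it is $O(n^{-c})$ for every $c$.

\subsection{Distances to the neighbors}

Call $w\in\R^p$ \emph{typical} if $\big||w|^2/p-1\big|\le(L/p)^{1/4}$. The other points have $\nu$-measure at most $2e^{-c\sqrt{pL}}$, which is negligible. Let $\rho(u)=1+\E|u-U|^2$, and call $u$ \emph{moderate} if $\lambda\rho(u)\le1$. Define
\[
F_w(r)=P(|W-w|^2\le r),\qquad r_w(z)=p+|w|^2-z\sqrt{6pL},\qquad
\psi_w(r,D)=1-\frac{F_w(r-D)}{F_w(r)} .
\]
The first proposition says that, near the nearest neighbor distance, an extra squared distance $D$ reduces the chance of being selected by a fraction of about $\lambda D$.

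\prop{1} {\em The following hold uniformly over typical $w$.

(a) If $F_w(r)\ge n^{-A-2}$, then $\psi_w(r,D)\le C\lambda D$ for all $D\ge0$.

(b) If $nF_w(r)$ stays in a compact subset of $(0,\infty)$, then $\psi_w(r,D)/\lambda\to D$ for each fixed $D\ge0$.

(c) Fix $0<z<\sqrt2$. Uniformly over moderate $u$, the $K$th smallest squared distance from $(u,w)$ to $n-1$ instances exceeds $r_w(z)$ with negligible probability.}

\pf{Proof} As $\theta\to0$,
\[
\ln\E e^{\theta(|W-w|^2-p-|w|^2)}=-\frac p2\ln(1-2\theta)-p\theta+\frac{2\theta^2|w|^2}{1-2\theta}=(3+o(1))p\theta^2 .
\]
Take $\theta$ to be a fixed multiple of $\sqrt{L/(6p)}$. Along any sequence of typical points, the G\"artner--Ellis theorem \cite{DZ} gives
\[
\Lambda_n(z):=-L^{-1}\ln F_w(r_w(z))\to z^2/2\qquad(z>0).
\]
The set $\{(v,r):|v-w|^2\le r\}$ is convex, and marginals of log-concave functions are log-concave \cite{Pr}. Hence $F_w$ is log-concave and $\Lambda_n$ is convex. When differentiable convex functions converge to a differentiable limit, their derivatives converge locally uniformly. Therefore
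\begin{equation}\label{hazard}
(\ln F_w)'(r_w(z))=\lambda\big(z/\sqrt2+o(1)\big)
\end{equation}
locally uniformly in $z>0$. Note also that $1/\lambda=o(\sqrt{pL})$.

For (a), fix $z_0$ with $z_0^2/2>A+2$, so that $r\ge r_w(z_0)$. If $D\le1/\lambda$, then $r-D\ge r_w(z_0+1)$. By concavity and (\ref{hazard}), $(\ln F_w)'\le C\lambda$ on $[r-D,r]$, and the bound follows. If $D>1/\lambda$, use $\psi_w\le1$.

In (b), both $r$ and $r-D$ have the form $r_w(\sqrt2+o(1))$, so (\ref{hazard}) applies.

In (c), $|u-U|^2\le2/\lambda$ with probability at least $1/2$. Each instance therefore lies within squared distance $r_w(z)$ with probability at least $n^{-z^2/2-o(1)}$. The number of such instances is binomial, and its mean is at least a positive power of $n$. It is below $K$ with negligible probability. \done

\subsection{The signal in a confidence}

Let $m(x)$ be the average label of the $K$ training instances nearest to $x$. Let $m^0(w)$ be the same average when distances are computed from the noise features alone. Put
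\[
M(u)=\int m(u,w)\,\nu(dw),\qquad M_0=\int m^0\,d\nu,\qquad b(u)=\E M(u).
\]
For a query $(u,w)$, let $r_1<r_2<\cdots$ be the ordered values of $|W_j-w|^2$. Let $D_{(k)}$ be the value of $|U_j-u|^2$ for the instance of rank $k$. The query is \emph{regular} if $r_k+D_{(k)}<r_{k+1}$ for all $k\le K$. In that case both distances give the same $K$ neighbors in the same order.

\prop{2} {\em (a) For typical $w$, and a sample of size $n$ or $n-1$, the query $(u,w)$ is irregular with probability at most $C\lambda\rho(u)$. Consequently $\E\|m-m^0\|^2\le C\lambda$. Moreover, with probability at least $1-C\lambda$, $K\gamma_i$ equals a $\mathrm{Binomial}(K,1/2)$ variable that is independent of $(U_i,y_i)$.

(b) $\|b-\lambda g\|=o(\lambda)$.}

\pf{Proof} Write $D=|u-U|^2$.

(a) Given $r_{k+1}$, the $k$ smaller noise distances, in random order, are independent with distribution function $F_w/F_w(r_{k+1})$. Also $D_{(k)}$ is independent of all noise distances. The conditional probability that $r_k+D_{(k)}\ge r_{k+1}$ is thus at most $k\,\E_D\psi_w(r_{k+1},D)$. By Proposition 1(a), this is at most $C\lambda\rho(u)$ unless $F_w(r_{k+1})<n^{-A-2}$. The exception has probability at most $n^{-A-1}=o(\lambda)$. The two consequences follow by integrating over the query, since neighbors chosen by the noise features carry independent fair labels.

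(b) Fix $u$ and a typical $w$. The full squared distance has distribution function $G(r)=\E F_w(r-D)$. Let $R$ be its $K$th smallest value among instances $2,\dots,n$, and let $T=nG(R)$. Then $T/n$ is $\mathrm{Beta}(K,n-K)$. So $\E T=K$, $\E T^2\le C$, and $T$ converges in law to $\mathrm{Gamma}(K)$. By exchangeability and $\E Y=0$,
\[
\E m(u,w)=\frac1K\E[T\chi(R)],\qquad
\chi(r)=\frac{\E[YF_w(r-D)]}{G(r)}=\frac{-\E[Y\psi_w(r,D)]}{1-\E\psi_w(r,D)} .
\]
Always $|\chi|\le1$, and hence $|\chi(r)|\le2\E\psi_w(r,D)$. If $F_w(R)<n^{-A-2}$, then $T\le n^{-A-1}$. Otherwise $|\chi(R)|\le C\lambda\rho(u)$ by Proposition 1(a).

If $nG(r)$ stays in a compact subset of $(0,\infty)$, then $F_w(r)\ge G(r)$ and Proposition 1(a) give $G(r)/F_w(r)\to1$. Proposition 1(b) and dominated convergence then give $\chi(r)/\lambda\to-\E[YD]=g(u)$. It follows that $\E m(u,w)/\lambda\to g(u)$ uniformly over typical $w$, with the bound $C\rho(u)$. Integrate over $w$, and apply dominated convergence in $u$, using $\E\rho(U)^2<\infty$. \done

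Thus no individual confidence can tell whether its label is correct. The confidences still carry a weak linear signal in their mean.

\subsection{The effect of hubs}

Let $\mathcal C_j$ be the set of $w$ for which instance $j$ is used in $m^0(w)$, and put $q_j=\nu(\mathcal C_j)/K$. Define $q_j(u)$ in the same way from $m(u,\cdot)$. Each family of weights sums to one, and $M_0=\sum_jq_jy_j$.

\prop{3} {\em (a) Both $\E\sum_jq_j^3$ and $\E\sum_jq_j(u)^3$ are at most $n^{-4/5+o(1)}$, uniformly over moderate $u$.

(b) If $p\ge n^{1/3}$, then $M_0/\sigma$ converges in law to $N(0,1)$. If $p<n^{1/3}$, then $M_0=o_P(\lambda)$ and $\sigma=o(\lambda)$.}
\medskip

In other words, for large $p$ the quantity $M_0$ fluctuates like an average of only about $\sqrt n\,L^{1/4}$ labels. The next proposition shows that $b+M_0$ is all that a base classifier can see. Let
\[
\Delta_n=\sup_{h\in\HH}\Big|\frac1n\sum_{i=1}^nm_ih(x_i)-\int(b+M_0)h\,d\mu\Big| .
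\]

\prop{4} {\em If $p<n^{1/3}$, then $\E\Delta_n\le C\lambda^{7/6}$. If $p\ge n^{1/3}$, then
\[
\E\Delta_n\le n^{o(1)}\big(n^{-1/2}+\lambda^{1/2}n^{-1/4}+\lambda n^{-1/12}\big).
\]}

Both propositions are proved in the Appendix. The noise features need separate attention in Proposition 4. They are independent of the labels, but not of the confidences, and each of them influences the neighbors about as much as a relevant feature does.

\subsection{Relationship to previous work}

The replacement of high-dimensional distances by correlated normal variables goes back to \cite{NRT,NR}. After that replacement, the variance in Proposition 3 is a calculation on joint extremes of the kind made by Ledford and Tawn \cite{LT}. The halving argument in the proof of Proposition 4 is adapted from Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}. The comparison with a reference function in the proof of Proposition 5 follows Bickel, Ritov and Zakai \cite{BRZ} and \cite{BT}.

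The limiting rules are also known classifiers. The sign of $g$ is the population form of the average distance rule discussed by Chan and Hall \cite{CH}. The robustness of classifiers built from class means to symmetric label noise is studied in \cite{vR}. The new finding is that CB-AdaBoost turns into these rules, and the dimension at which it ceases to do so.

\section{The Limit of CB-AdaBoost}

Define the critical dimension
\begin{equation}\label{critical}
p_n^*=\frac{\pi^{1/4}}4\left(\frac{K!}{\Gamma(K+3/4)}\right)^2\sqrt n\,(\ln n)^{5/4},
\end{equation}
so that $\sigma^2/\lambda^2=p/p_n^*$. The following is the main result.

\prop{5} {\em Assume (\ref{model}). Let $t_n\to\infty$ with $t_n\le(\lambda+\sigma)^{-1/6}$. There are functions $\xi_n$ of the training set, converging in law to $N(0,1)$, such that
\begin{equation}\label{main}
\|f_{t_n}-\lambda g-\sigma\xi_n\|=o_P(\lambda+\sigma).
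\end{equation}
Suppose further that $P(g(U)=0)=0$ and $\sqrt{p/p_n^*}\to\tau\in[0,\infty]$. Then, with probability tending to one, the prediction at a new instance $X=(U,W)$ is
\[
\sign f_{t_n}(X)=
\begin{cases}
\sign g(U),&\tau=0,\\
\sign\big(g(U)+\tau\xi_n\big),&0<\tau<\infty,\\
\sign\xi_n,&\tau=\infty.
\end{cases}
\]}

The limit does not depend on the size of the trees. When $p$ grows like a power of $n$, the admissible stopping times include the rule $t_n=n^{1-a}$ of \cite{X} for $a$ close to one.

The failure at $p_n^*$ comes from a shift that is shared by all instances, so it can be subtracted. Define the centered confidences by
\begin{equation}\label{center}
\tilde m_i=\frac12\Big(m_i-\frac1n\sum_{j=1}^nm_j\Big),\qquad \tilde\gamma_i=\frac{1+y_i\tilde m_i}2\in[0,1].
\end{equation}

\prop{6} {\em Assume (\ref{model}), and let $p\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1/3]$. Run Algorithm 1 with $\tilde m_i$ in place of $m_i$, with $t_n\to\infty$ and $t_n\le\lambda^{-\kappa/3}$. Then
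\[
\Big\|\frac2\lambda f_{t_n}-g_0\Big\|\to0\ \text{ in probability},\qquad
g_0(u)=\Big\langle u-\frac{c_++c_-}2,\ c_+-c_-\Big\rangle .
\]}

The sign of $g_0$ is the nearest centroid rule on the relevant features. Proofs of Propositions 5 and 6 are given in the Appendix.

\section{Examples}

We append $p$ noise features to the two synthetic models of \cite{X}. The true label $Z$ takes each value with probability $1/2$, and training labels are flipped independently with probability $\varepsilon<1/2$. The statements below are consequences of Section IV, not simulations.

\subsection{Normal data}

The classes $Z=-1$ and $Z=1$ are $N((0,0)^T,I)$ and $N((2,2)^T,I)$. Here $g(u)=2(1-2\varepsilon)(u_1+u_2-2)$, whose sign is the Bayes rule. The variable $Zg(U)$ is normal with mean $4(1-2\varepsilon)$ and variance $8(1-2\varepsilon)^2$. Let $\Phi$ be the standard normal distribution function. Applying Proposition 5 along subsequences gives the expected test error
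\[
P\big(\sign f_{t_n}(X)\ne Z\big)=\Phi\left(-\sqrt2\,\Big(1+\frac{p}{8(1-2\varepsilon)^2p_n^*}\Big)^{-1/2}\right)+o(1).
\]
This rises from the Bayes error $\Phi(-\sqrt2)$ to $1/2$. Under the hypotheses of Proposition 5, CB-AdaBoost is therefore consistent if and only if $p=o(\sqrt n(\ln n)^{5/4})$. Since $g_0=g$ in this model, the centered version is consistent for $p\le n^{1-\kappa}$. In both cases consistency holds although every confidence is asymptotically uninformative.

\subsection{Sine data}

Now $U$ is uniform on $[-3,3]^2$ and $\E[Z\mid U=u]=\tanh((u_2-3\sin u_1)/2)$. The log-odds of $Z$ are additive, so combinations of stumps approximate them arbitrarily well. The conditional mean is odd in $u$ and increasing in $u_2$. Hence $g=g_0$ is a nonzero linear form.

Every limiting classifier in Propositions 5 and 6 is then a half-plane or a constant, whereas the Bayes boundary is the curve $u_2=3\sin u_1$. Both versions are inconsistent throughout the ranges of those propositions, even with clean labels. It takes only $p/\ln n\to\infty$ for the confidences to lose the curvature of the boundary.

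\section{Conclusion}

With many irrelevant features, early-stopped CB-AdaBoost becomes a linear classifier with a random intercept. The intercept is negligible below $p_n^*$ and decides almost every prediction above it. Centering removes the intercept, but it does not restore nonlinear boundaries.

The analysis has several limitations.
\begin{itemize}
\item The classes are equally likely, and an instance is not its own neighbor. Otherwise the class prior, or the instance's own label, contributes a term of order one to the signed confidence.
\item The number of rounds is bounded as stated. Longer runs, resampling, and the noise filter used in the experiments of \cite{X} are not covered.
\item The results are asymptotic. Their accuracy at practical sample sizes has not been tested.
\end{itemize}
Two extensions seem natural.
\begin{itemize}
\item For light-tailed noise features of kurtosis $\varkappa$, the correlation $1/3$ in the Appendix becomes $(\varkappa-1)/(\varkappa+3)$. This suggests a critical dimension $n^{2/(\varkappa+1)+o(1)}$, which we leave as a conjecture.
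\item Letting $K$ grow polynomially should weaken the hubs. The resulting critical dimension is not determined here.
\end{itemize}

\section{Appendix}

We use four published results.

(T1) A sum of $k$ independent copies of a centered variable, whose moment generating function is finite near zero, can be coupled with a centered normal variable of the same variance so that they differ by more than $C\ln k+z$ with probability at most $Ce^{-cz}$ \cite{KMT}.

(T2) For a $\pm1$-valued class of VC dimension $v\ge1$, a fixed $\phi\in L_2(\mu)$ and $N$ independent points $X_i\sim\mu$,
\[
\E\sup_h\Big|\sum_{i\le N}\Big(\phi(X_i)h(X_i)-\int\phi h\,d\mu\Big)\Big|\le C\sqrt{vN}\,\|\phi\|
\]
\cite[Theorems 2.6.4 and 2.14.1]{VW}. The class $\HH$ induces at most $C((s+p)(N+1))^d$ patterns on $N$ points. So $v\le CL$ for $\HH$, and also for products of two members of $\HH$.

(T3) If $\Theta$ is a function of independent variables and $\Theta_j$ does not depend on the $j$th of them, then $\Var\Theta\le\sum_j\E(\Theta-\Theta_j)^2$ (the Efron--Stein inequality \cite{BLM}).

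(T4) Let $\phi^{[k]}$ be the component of $\phi\in L_2(\nu)$ of Hermite degree $k$. Then $\sum_k3^{-k}\|\phi^{[k]}\|^2\le\|\phi\|_{L_{4/3}}^2$. Conditional expectation given $\Pi w$, for an orthogonal projection $\Pi$, preserves each degree and acts on degree $k$ as $\Pi^{\otimes k}$ \cite[Chapters 4 and 5]{Ja}.

\pf{A normal coupling} Let $p\ge n^{1/3}$. Call a pair $(w,w')$ \emph{good} if $|w|$ and $|w'|$ are within $L$ of $\sqrt p$ and $|\langle w,w'\rangle|\le L|w|$. Two independent draws from $\nu$ are good except with negligible probability. For a fixed good pair, put
\[
S=\frac{|W_1-w|^2-p-|w|^2}{\sqrt{6p}}=\frac{|W_1|^2-p-2\langle w,W_1\rangle}{\sqrt{6p}},
\]
and define $S'$ from $w'$ in the same way.

Let $\zeta_1,\zeta_2$ be the coordinates of $W_1$ along the Gram--Schmidt vectors of $w,w'$. Apply (T1) to the centered squares of the other $p-2$ coordinates. This gives a standard normal $\zeta_0$, independent of $\zeta_1,\zeta_2$, such that outside a negligible event
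\[
|W_1|^2-p=\sqrt{2p}\,\zeta_0+O(L^2),\quad
\langle w,W_1\rangle=\sqrt p\,\zeta_1+O(L^2),\quad
\langle w',W_1\rangle=\sqrt p\,\zeta_2+O(L^2).
\]
Outside that event, $(S,S')$ is within $\omega=CL^2/\sqrt p$, in each coordinate, of a standard normal pair with correlation $1/3$. The density of this pair is
\begin{equation}\label{density}
\frac3{4\sqrt2\,\pi}\exp\Big(-\frac38(z^2+z'^2)-\frac3{16}(z-z')^2\Big).
\end{equation}

\pf{Proof of Proposition 3} (a) The quantity $K^3\E q_1(u)^3$ is the probability that instance 1 is a neighbor of three queries $(u,w^k)$, with independent $w^1,w^2,w^3\sim\nu$. Fix $0<z<\sqrt2$. By Proposition 1(c), outside a negligible event this forces
\[
3(|W_1|^2-p)-2\langle w^1+w^2+w^3,W_1\rangle\le-3z\sqrt{6pL}.
\]
The left side is a sum of $p$ independent copies of a centered variable with variance $18+12=30$ and a finite moment generating function near zero. Since $L=o(p)$, Chernoff's bound gives a probability of at most $n^{-9z^2/10+o(1)}$. Multiply by $n$ and let $z\uparrow\sqrt2$. The same proof applies to $q_j$, because noise distances are at most the full distances.

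Since the weights sum to one, Jensen's inequality now gives, for either family,
\begin{equation}\label{moments}
\E\sum_jq_j^2\le n^{-2/5+o(1)},\qquad \E\sum_jq_j^{3/2}\le n^{-1/5+o(1)}.
\end{equation}

(b) The labels are independent fair signs, independent of the $q_j$. Hence $\E M_0^2=\E\sum_jq_j^2$. If $p<n^{1/3}$, then $\lambda\ge n^{-1/6}$, and the claim follows from (\ref{moments}) and (\ref{scales}).

Let $p\ge n^{1/3}$. For a pair $(w,w')$, let $H(v,v')$ be the $\nu$-measure of the intersection of the two balls with these centers and with $\nu$-measures $v/n$ and $v'/n$. We claim that, uniformly over good pairs and $v,v'\in[L^{-2},L^2]$,
\begin{equation}\label{overlap}
H(v,v')\sim\frac43(\pi L)^{-1/4}n^{-3/2}(vv')^{3/4}.
\end{equation}
Write the balls as $\{S\le-z\}$ and $\{S'\le-z'\}$. The coupling and $\omega\sqrt L\to0$ give
\[
z=\sqrt{2L}+O(\ln L/\sqrt L),\qquad v/n\sim\Phi(-z)\sim e^{-z^2/2}/\sqrt{4\pi L},
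\]
and likewise for $z'$. In particular $z-z'\to0$. Integrate (\ref{density}) over the points $(-z-\alpha/z,-z'-\alpha'/z')$ with $\alpha,\alpha'\ge0$. By dominated convergence the integral is asymptotic to
\[
\frac3{4\sqrt2\,\pi}\cdot\frac{16}{9zz'}\,e^{-3(z^2+z'^2)/8}.
\]
Shifting $z$ and $z'$ by $\omega$ changes this by a factor $1+o(1)$. Substitution proves (\ref{overlap}).

Now draw $w,w'$ independently from $\nu$. Let $T/n$ and $T'/n$ be the $\nu$-measures of the smallest balls around them that contain $K$ of the points $W_2,\dots,W_n$. Then
\[
K^2\E q_1^2=\E H(T,T').
\]
For a good pair and fixed $v,v'$, we have $nH(v,v')\to0$. The numbers of points in the two balls therefore converge to independent Poisson variables, so $(T,T')$ converges in law to two independent $\mathrm{Gamma}(K)$ variables. The variables $(TT')^{3/4}$ are uniformly integrable, since $\E TT'\le\E T^2\le C$. Values above $L^2$ have negligible probability. Values below $L^{-2}$ contribute a vanishing fraction, by (\ref{overlap}) and the monotonicity of $H$. A $\mathrm{Gamma}(K)$ variable has moment $\Gamma(K+3/4)/\Gamma(K)$ of order $3/4$. We conclude that $n\E q_1^2\sim\sigma^2$.

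Put $\bar q_j=\E[q_j\mid W_j]$. Then $K^2\E\bar q_1^2$ has the same representation, with $T'$ computed from an independent copy of $W_2,\dots,W_n$. Hence $n\E\bar q_1^2\sim\sigma^2$ as well, and
\[
\E\Big(M_0-\sum_j\bar q_jy_j\Big)^2=n\big(\E q_1^2-\E\bar q_1^2\big)=o(\sigma^2).
\]
The terms $\bar q_jy_j$ are independent, identically distributed and centered. By (a), $n\E\bar q_1^3\le n^{-4/5+o(1)}=o(\sigma^3)$. Lyapunov's central limit theorem completes the proof. \done

\pf{Proof of Proposition 4} We establish three bounds:
\begin{align}
\E\sup_{h\in\HH}\Big|\frac1n\sum_im_ih(x_i)-\int mh\,d\mu\Big|&\le CL^{3/2}n^{-1/2},\label{one}\\
\E\sup_{h\in\HH}\Big|\int(m-M)h\,d\mu\Big|&\le C\lambda(\lambda+n^{-1/6})^{1/2},\label{two}\\
\E\int|M-M_0-b|\,d\mu&\le C\lambda^2+
\begin{cases}n^{-1/5+o(1)},&p<n^{1/3},\\ \lambda^{1/2}n^{-1/4+o(1)},&p\ge n^{1/3}.\end{cases}\label{three}
\end{align}
Adding them proves the proposition, because $\lambda\ge n^{-1/6}$ in the first case and $\lambda\le n^{-1/6+o(1)}$ in the second.

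\medskip\noindent\emph{Reuse of the sample: proof of (\ref{one}).} For a set $B$ of indices, let $m^{-B}$ be the KNN average computed without the instances in $B$. Set it to zero if fewer than $K$ instances remain. Thus $m_i=m^{-i}(x_i)$.

Split $\{1,\dots,n\}$ repeatedly into halves, as evenly as possible, until singletons remain. There are $O(L)$ levels, and the parent $B^+$ of a block $B$ has $|B^+|\le3|B|$. Define
\[
\phi_B(x)=\E[m^{-i}(x)\mid\text{the instances outside }B]\qquad(i\in B).
\]
By exchangeability this does not depend on the choice of $i\in B$. The function $\phi_{B^+}$ is the best mean square approximation of $\phi_B$ based on the instances outside $B^+$. This and Jensen's inequality give
\[
\E\|\phi_B-\phi_{B^+}\|^2\le\E\|\phi_B-m^{-B^+}\|^2\le\E\|m^{-i}-m^{-B^+}\|^2\le C|B|/n .
\]
The last step holds because the two averages differ only if one of the $K$ neighbors belongs to $B^+$. For the root, put $\phi_{B^+}=0$, so that the final bound still holds.

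We have $m^{-i}=\sum_{B\ni i}(\phi_B-\phi_{B^+})$. Accordingly, split
\[
\sum_i\Big(m^{-i}(x_i)h(x_i)-\int m^{-i}h\,d\mu\Big)
\]
into one term for each block. Given the instances outside $B$, the function $\phi_B-\phi_{B^+}$ is fixed and the points in $B$ are independent. By (T2), the expected supremum of the term for $B$ is at most $C|B|\sqrt{L/n}$. The sum over all blocks is at most $CL^{3/2}\sqrt n$. Finally, $\E\int|m^{-i}-m|\,d\mu\le2K/n$. This proves (\ref{one}).

\medskip\noindent\emph{Splits on noise features: proof of (\ref{two}).} For a subspace $V\subset\R^p$, let $\Pi_V$ be the projection onto $V$, and let $Q_V$ be conditional expectation given $(u,\Pi_Vw)$. Every $h\in\HH$ satisfies $h=Q_Vh$ for one of at most $p^d$ coordinate subspaces of dimension $d$. The supremum in (\ref{two}) is therefore at most $\max_V\|Q_V(m-M)\|$.

The law of the sample is invariant under a common rotation of the $W_j$. We may thus apply an independent uniform rotation to these subspaces without changing the law of the maximum. Each subspace then becomes uniformly distributed. With $r=\lceil d\ln p\rceil$, every fixed $\phi$ satisfies
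\[
\E\max_V\|Q_V\phi\|^2\le e\big(\E\|Q_V\phi\|^{2r}\big)^{1/r},
\]
where $V$ on the right is uniform. Grade $L_2(\mu)$ by Hermite degree in $w$. We claim that
\begin{equation}\label{rotate}
\big(\E\|Q_V\phi\|^{2r}\big)^{1/r}\le
\begin{cases}C\lambda^2\|\phi\|^2,&\phi\text{ has pure degree 1 or 2},\\
C\lambda^3\|\phi\|^2,&\phi\text{ has only degrees at least 3}.\end{cases}
\end{equation}

A coordinate $\vartheta$ of a uniform unit vector satisfies $\E\vartheta^{2j}\le(2j/p)^j$ for every integer $j\ge1$. Also $r/p\le C\lambda^2$. In degree one, $\phi=\langle v(u),w\rangle$ and $\|Q_V\phi\|^2=\E_U|\Pi_Vv(U)|^2$. Minkowski's inequality bounds the left side of (\ref{rotate}) by $2dr\|\phi\|^2/p$.

For the other cases, let $k\in\{2,3\}$ and restrict $Q_V$ to degrees at least $k$. Let $P_V$ be the $r$th tensor power of this restriction, and let $\Psi=\phi^{\otimes r}$. Let $V'$ be an independent copy of $V$. By (T4),
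\[
\|P_VP_{V'}\|_{\rm op}\le\|\Pi_V\Pi_{V'}\|_{\rm op}^{kr}.
\]
The mean of the right side over $V'$ is a number $\eta$ that does not depend on $V$. Since $\|\Pi_V\Pi_{V'}\|_{\rm op}^2$ is at most a sum of $d^2$ variables distributed as $\vartheta^2$, we have $\eta^{1/r}\le(4d^2r/p)^{k/2}\le C\lambda^k$. Put $\alpha=\E\|P_V\Psi\|^2=\langle\Psi,\E P_V\Psi\rangle$. As the $P_V$ are orthogonal projections,
\[
\|\E P_V\Psi\|^2\le\E\Big[\|P_VP_{V'}\|_{\rm op}\,\frac{\|P_V\Psi\|^2+\|P_{V'}\Psi\|^2}2\Big]\le\eta\alpha .
\]
Hence $\alpha^2\le\|\Psi\|^2\eta\alpha$. This says $\E\|Q_V\phi\|^{2r}\le\eta\|\phi\|^{2r}$, and (\ref{rotate}) follows.

Now $m^{[0]}=M$ and $\|m\|\le1$, so
\[
\E\max_V\|Q_V(m-M)\|^2\le C\lambda^2\,\E\|m^{[1]}+m^{[2]}\|^2+C\lambda^3 .
\]
Recall that $m^0=K^{-1}\sum_jy_jI_{\mathcal C_j}$, and that the labels are independent fair signs, independent of the sets $\mathcal C_j$. Apply (T4) to each indicator. With Proposition 2(a) and (\ref{moments}), we get
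\[
\E\|m^{[1]}+m^{[2]}\|^2\le2\E\|m-m^0\|^2+C\,\E\sum_jq_j^{3/2}\le C(\lambda+n^{-1/6}).
\]
This proves (\ref{two}).

\medskip\noindent\emph{Fluctuation in the relevant features: proof of (\ref{three}).} The integrand is at most 3, and $U$ fails to be moderate with probability at most $C\lambda^2$. So fix a moderate $u$, and put $\Theta=M(u)-M_0$. Its mean is $b(u)$.

Let $J(w)$ be the change in $m(u,w)-m^0(w)$ caused by adding instance 1 to instances $2,\dots,n$. Then $|J|\le4$, and (T3) gives
\[
\Var\Theta\le n\,\E\Big(\int J\,d\nu\Big)^2 .
\]
We have $J(w)=0$ unless instance 1 is a neighbor for one of the two distances. Thus $|\int J\,d\nu|\le C(q_1+q_1(u))$, and (\ref{moments}) gives $\Var\Theta\le n^{-2/5+o(1)}$. This settles the case $p<n^{1/3}$.

For $p\ge n^{1/3}$, use instead
\[
\Var\Theta\le16n\,P\big(J(w)\ne0,\ J(w')\ne0\big),
\]
where $w,w'\sim\nu$ are independent. Fix $0<z<\sqrt2$, and condition on $w,w'$, $U_1$ and instances $2,\dots,n$. Outside a negligible event, the pair is good and the distance bound of Proposition 1(c) holds for both queries. The event in question then requires $S\le-z\sqrt L$ and $S'\le-z\sqrt L$.

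Suppose in addition that $(u,w)$ is regular for instances $2,\dots,n$. If instance 1 enters both neighbor lists, it displaces the same instance from each, and $J(w)=0$. So it must enter exactly one list. This requires
\[
r_K-|U_1-u|^2\le|W_1-w|^2\le r_K+D_{(K)} .
\]
Put $\ell=2\omega+(|U_1-u|^2+D_{(K)})/\sqrt{6p}$ in the regular case, and $\ell=1$ otherwise. By the coupling and (\ref{density}), the conditional probability is at most $C\ell n^{-3z^2/4}$ plus a negligible term. Proposition 2(a) gives $\E\ell\le CL^2\lambda\rho(u)$. Letting $z\uparrow\sqrt2$, we obtain
\[
\Var\Theta\le\lambda\rho(u)\,n^{-1/2+o(1)}
\]
uniformly over moderate $u$. Take square roots and integrate over $u$. \done

Propositions 5 and 6 both follow from the next lemma.

\medskip\noindent{\bf Lemma}. {\em Fix $0<\theta\le1/6$. Let $a=a_n\to0$ be deterministic, with $\sqrt{L/n}=O(a)$. Run Algorithm 1 on any data-dependent values $m_i\in[-1,1]$. Suppose that a random function $\varphi$ satisfies
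\[
\sup_{h\in\HH}\Big|\frac1n\sum_im_ih(x_i)-\int\varphi h\,d\mu\Big|=O_P(a^{1+\theta}),\qquad
\|\varphi-\alpha_ng-\alpha_n'\|=o_P(a),
\]
for some scalars $\alpha_n,\alpha_n'=O_P(a)$. If $t_n\to\infty$ and $t_n\le a^{-\theta}$, then $\|f_{t_n}-\varphi\|=o_P(a)$.}

\pf{Proof} Choose a large constant $T\ge1$. Work on the event that the supremum above is at most $Ta^{1+\theta}$, and that each of
\[
\|\varphi\|,\quad|\alpha_n|,\quad|\alpha_n'|,\quad
\sup_{h,h'\in\HH}\Big|\frac1n\sum_ih(x_i)h'(x_i)-\int hh'\,d\mu\Big|
\]
is at most $Ta$. By the hypotheses and (T2), its probability is arbitrarily close to one when $T$ and $n$ are large.

For a combination $f$ of base classifiers, write $|f|_1$ for the sum of the absolute coefficients. Put $B=a^{1-2\theta/3}$. If $|f|_1\le4B$, Taylor expansion of $\cosh$ and $\sinh$ gives
\begin{equation}\label{quadratic}
\hat R(f)=1-\tfrac12\|\varphi\|^2+\tfrac12\|f-\varphi\|^2+O(Ba^{1+\theta}+B^2a+B^3).
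\end{equation}
The remainder is $o(a^2)$, uniformly in $f$.

We first show by induction that, for $t\le t_n$,
\begin{equation}\label{budget}
\sum_{j\le t}\beta_j^2\le4T^2a^2,\qquad |f_t|_1\le2Ta\sqrt t\le B .
\end{equation}
If $|f_{t-1}|_1\le B$, then $e_t\le Ta+Ta^{1+\theta}+\exp(B)-1\le2B$ and $\hat R(f_{t-1})\ge\exp(-B)$. So $\beta_t\le3B$, and (\ref{quadratic}) applies to $f_t$. It gives $\hat R(f_t)\ge1-T^2a^2$. By (\ref{descent}),
\[
1+\tfrac12\sum_{j\le t}\beta_j^2\le\prod_{j\le t}\cosh\beta_j\le(1-T^2a^2)^{-1}.
\]
This proves the first bound in (\ref{budget}). The second follows from the Cauchy--Schwarz inequality and $a\sqrt{t_n}\le a^{1-\theta/2}=o(B)$.

Fix $\delta>0$. Since $g$ is affine, there is a finite combination $\bar g$ of stumps and constants, not depending on $n$, with $\|\bar g-g\|\le\delta/T$. Put $\bar f=\alpha_n\bar g+\alpha_n'$. Then $|\bar f|_1\le T'a$ for a constant $T'$, and $\|\bar f-\varphi\|\le2\delta a$ outside an event of vanishing probability.

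Suppose that $\hat R(f_{t_n})>\hat R(\bar f)+\delta^2a^2$. The risk does not increase along the iterations, so convexity gives, for every $t\le t_n$,
\[
\delta^2a^2<\hat R(f_{t-1})-\hat R(\bar f)\le e_t\big(|\bar f|_1+|f_{t-1}|_1\big)\le e_ta\,(T'+2T\sqrt t).
\]
Since $\hat R(f_{t-1})\le1$, we have $\beta_t\ge e_t$. Therefore
\[
a^{-2}\sum_{t\le t_n}\beta_t^2\ge\delta^4\sum_{t\le t_n}(T'+2T\sqrt t)^{-2}\to\infty,
\]
which contradicts (\ref{budget}) for large $n$. Hence $\hat R(f_{t_n})\le\hat R(\bar f)+\delta^2a^2$. By (\ref{quadratic}), $\|f_{t_n}-\varphi\|^2\le(6\delta^2+o(1))a^2$, and $\delta$ was arbitrary. \done

\pf{Proof of Proposition 5} Put $\xi_n=M_0/\sigma$ when $p\ge n^{1/3}$, and $\xi_n=n^{-1/2}\sum_jy_j$ otherwise. Let $a=\lambda+\sigma$ and $\varphi=b+M_0$. By Propositions 2 and 3, $\xi_n$ converges in law to $N(0,1)$ and
\[
\|\varphi-\lambda g-\sigma\xi_n\|=o_P(a).
\]
Proposition 4 gives $\Delta_n=O_P(a^{7/6})$. This is immediate for $p<n^{1/3}$. For $p\ge n^{1/3}$, its bound is at most $a\,n^{-1/12+o(1)}$, while $a^{1/6}\ge n^{-1/24-o(1)}$. The lemma with $\theta=1/6$ now yields (\ref{main}).

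For a new instance, (\ref{main}) shows that $(f_{t_n}(X)-\lambda g(U)-\sigma\xi_n)/a\to0$ in probability. Let $\xi$ be standard normal and independent of $U$. The variable $(\lambda g(U)+\sigma\xi_n)/a$ converges in law to $(g(U)+\tau\xi)/(1+\tau)$ if $\tau<\infty$, and to $\xi$ if $\tau=\infty$. Neither limit has an atom at zero. The statements about signs follow. \done

\pf{Proof of Proposition 6} Take $a=\lambda$, $\theta=\kappa/3$ and $\varphi=\frac12(b-\int b\,d\mu)$. Since $g-\int g\,d\mu=g_0$, Proposition 2 gives $\|\varphi-\lambda g_0/2\|=o(\lambda)$.

The constant classifier belongs to $\HH$, so the average of the $m_i$ is within $\Delta_n$ of $M_0+\int b\,d\mu$. Thus $M_0$ cancels in (\ref{center}), and
\[
\sup_{h\in\HH}\Big|\frac1n\sum_i\tilde m_ih(x_i)-\int\varphi h\,d\mu\Big|
\le\Delta_n+\sup_{h\in\HH}\Big|\frac1n\sum_ih(x_i)-\int h\,d\mu\Big| .
\]
Apply Proposition 4 and (T2). For $p<n^{1/3}$, the mean of the right side is at most $C\lambda^{7/6}$. For $p\ge n^{1/3}$, it is at most $\lambda n^{-\kappa/4+o(1)}$, because $\lambda\ge n^{-(1-\kappa)/2}$ and $\kappa\le1/3$. Since $\theta\le1/9$ and $\lambda^\theta\ge n^{-\kappa/6}$, both bounds are $O(\lambda^{1+\theta})$. The lemma completes the proof. \done

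\begin{thebibliography}{99}

\bibitem{FS} Y. Freund and R. E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol. 55, 1997.

\bibitem{X} Z. Xiao, Z. Luo, B. Zhong and X. Dang, ``Robust and efficient boosting method using the conditional risk,'' arXiv:1806.08151, 2018.

\bibitem{BT} P. L. Bartlett and M. Traskin, ``AdaBoost is consistent,'' \emph{J. Mach. Learn. Res.}, vol. 8, pp. 2347--2368, 2007.

\bibitem{Bu} P. B\"uhlmann, ``Boosting for high-dimensional linear models,'' \emph{Ann. Statist.}, vol. 34, 2006.

\bibitem{CD} C. Cheng and J. Duchi, ``Some robustness properties of label cleaning,'' arXiv:2509.11379, 2025.

\bibitem{NRT} C. M. Newman, Y. Rinott and A. Tversky, ``Nearest neighbors and Voronoi regions in certain point processes,'' \emph{Adv. Appl. Probab.}, vol. 15, 1983.

\bibitem{NR} C. M. Newman and Y. Rinott, ``Nearest neighbors and Voronoi volumes in high-dimensional point processes with various distance functions,'' \emph{Adv. Appl. Probab.}, vol. 17, 1985.

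\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c, ``Nearest neighbors in high-dimensional data: The emergence and influence of hubs,'' in \emph{Proc. ICML}, 2009.

\bibitem{TB} N. Toma\v{s}ev and K. Buza, ``Hubness-aware kNN classification of high-dimensional data in presence of label noise,'' \emph{Neurocomputing}, vol. 160, 2015.

\bibitem{Ch} H. Chen, ``Dimension changes the scale-signal channel in nearest-neighbor two-sample testing,'' arXiv:2610.41271, 2026.

\bibitem{WS} D. X. Wu and A. Sahai, ``Provable weak-to-strong generalization via benign overfitting,'' arXiv:2410.04638, 2024.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{Pr} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.

\bibitem{LT} A. W. Ledford and J. A. Tawn, ``Concomitant tail behaviour for extremes,'' \emph{Adv. Appl. Probab.}, vol. 30, 1998.

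\bibitem{BKZ} O. Bousquet, Y. Klochkov and N. Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{Proc. COLT}, 2020.

\bibitem{BRZ} P. J. Bickel, Y. Ritov and A. Zakai, ``Some theory for generalized boosting algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 7, pp. 705--732, 2006.

\bibitem{CH} Y.-B. Chan and P. Hall, ``Scale adjustments for classifiers in high-dimensional, low sample size settings,'' \emph{Biometrika}, vol. 96, 2009.

\bibitem{vR} B. van Rooyen, A. K. Menon and R. C. Williamson, ``Learning with symmetric label noise: The importance of being unhinged,'' in \emph{Proc. NIPS}, 2015.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. II,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 34, 1976.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

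\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
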